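# A Dichotomy for Sharp Instrumental Variables Bounds under Linear Restrictions on Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the linear restrictions on individual treatment effects under which sharp bounds on average effects can be computed and learned. The treatment and instrument take finitely many values, and the outcome lies in $[0,1]$. A restriction is a finite system of rational linear inequalities that admits interior outcomes. Performance is assessed at histogram distributions with rational breakpoints and heights. There are exactly two cases. Suppose the restriction only bounds pairwise effects $Y(d)-Y(d')$, as monotone treatment response does. Then a finite linear program decides whether a histogram satisfies the model, and a compatible grid of mesh $1/L$ gives the bounds to within $2/L$. A single confidence set, valid in finite samples at all distributions, exceeds the identified set by $O_P(n^{-1/2})$ at every histogram that satisfies the model. Every other restriction loses all of these properties when selection is unrestricted and the instrument has at least nine more values than the treatment. Examples are concavity, complementarity and linear response with random coefficients. Correct specification is then undecidable, and no algorithm approximates the bounds on some average treatment effect to within a certain fixed error. At one fixed histogram, every uniformly valid confidence set approaches the identified set more slowly than every computable rate.

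## 1 Introduction

We determine which linear restrictions on individual treatment effects allow sharp bounds to be computed, and learned from data, when the treatment and instrument are discrete and the outcome is continuous. The restrictions are finite systems of rational linear inequalities in the differences $Y(d)-Y(d')$, imposed on every individual. They include (i) monotone and semi-monotone response (Manski, 1997); (ii) concave response (Manski, 1997; Okumura and Usui, 2014); (iii) complementarity between treatments (Twinam, 2017); and (iv) linear response with random coefficients (Heckman and Vytlacil, 1998).

The framework of Bai, Huang, Moon, Santos, Shaikh and Vytlacil (2024) handles all such assumptions alike, as restrictions on the support of the response type. For a continuous outcome, those authors split its range into $L$ sets and test a finite linear system. They prove that these systems recover the null hypothesis, up to weak closure, as $L$ grows. Their theorem gives no rate. In their simulations the intervals are still shrinking at values of $L$ for which computation has become very costly. This leaves open how fine the partition must be, and how much data is needed, before the sharp bounds are nearly reached.

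We show that one feature of the restriction settles both questions. Call it *pairwise* if it can be written as a list of bounds on single effects $Y(d)-Y(d')$. We assess procedures at rational histograms, which have finite descriptions and can be given to an algorithm. Confidence sets must remain valid at all distributions.

Under pairwise restrictions, and any restrictions on selection, the discretization error at a histogram is at most $2/L$ on compatible grids. A confidence set that uses no partition attains the parametric rate there. The same holds for effects conditional on principal strata whose probability the data bound away from zero.

For every other restriction, suppose that selection is unrestricted and that the instrument has at least nine more values than the treatment. The sharp upper bound on an average effect at a histogram can then be any number approximable from above by an algorithm, up to a rational change of location and scale. Hence no algorithm computes the bounds. Moreover, at one particular histogram, no uniformly valid confidence set attains a rate such as $1/\log\log n$, whatever computing power it is allowed. Convergence without a computable rate is therefore all that a general theorem like that of Bai et al. can deliver.

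The key to the positive result is an error bound for increasing sequences in a polyhedral cone, with a constant that does not depend on the length of the sequence. The key to the negative result is that noncompliance and one binding inequality in three or more potential outcomes can force latent densities to obey self-similar recursions. These recursions evaluate an arbitrary polynomial at all nonnegative integer points.

With discrete outcomes, sharp bounds are values of finite programs (Balke and Pearl, 1997; Duarte et al., 2024), although closed forms may need exponentially many terms (Boushehrian et al., 2026). Allowing continuous outcomes, Kaido and Ponomarev (2025) derive testable implications of support restrictions that are sharp under a regularity condition, and Costa and Gunsilius (2026) construct convergent approximations to sharp bounds. These papers do not classify the restrictions for which the remaining error can be controlled. Arbitrarily slow convergence is familiar from Devroye (1982), where the bad distribution depends on the procedure and the rate. Here one finitely described distribution defeats them all.

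Several ingredients come from elsewhere. Our confidence set inverts a band for the distribution function, as in Donoho (1988). Encoding Diophantine equations in weighted automata is classical (Salomaa and Soittola, 1978). Our embedding of equations in marginal constraints is in the spirit of De Loera and Onn (2006), and uses couplings with a constant sum, as studied by Wang and Wang (2016). Wang and Navascués (2018) prove undecidability for a different marginal problem, on infinite lattices.

Section 2 describes the model and Section 3 gives examples. Section 4 treats pairwise restrictions and Section 5 treats all others. Appendix A proves the main results, using lemmas collected in Appendix B.

## 2 Setup and Notation

We observe an outcome $Y\in[0,1]$, a treatment $D\in\mathcal D$ and an instrument $Z\in\mathcal Z$, where $\mathcal D$ and $\mathcal Z$ are finite. The response type is $R=(R_o,R_t)$, with $R_o=(Y(d):d\in\mathcal D)$ and $R_t=(D(z):z\in\mathcal Z)$. The data satisfy $D=D(Z)$ and $Y=Y(D)$. For a known closed set $\mathcal R\subseteq[0,1]^{\mathcal D}\times\mathcal D^{\mathcal Z}$, we maintain the two assumptions of Bai et al. (2024).

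**Assumption 2.1.** $R$ is independent of $Z$.

**Assumption 2.2.** $R\in\mathcal R$ almost surely.

Let $\mathbf Q$ be the set of distributions on $\mathcal R$. Let $\mathbf P$ be the set of distributions of $(Y,D,Z)$ that give every instrument value positive probability. For $P\in\mathbf P$, let $\mathbf Q_0(P)$ consist of the $Q\in\mathbf Q$ such that
$$Q\{Y(d)\in A,\ D(z)=d\}=P\{Y\in A,\ D=d\mid Z=z\}\tag{1}$$
for all $d$, $z$ and Borel sets $A$. We call $P$ *consistent* if $\mathbf Q_0(P)\ne\emptyset$. The parameter of interest is
$$\theta(Q)=E_Q[Y(d_1)-Y(d_0)\mid R_t\in\mathcal R_t'],$$
defined when the conditioning event has positive probability. It is an average treatment effect (ATE) when $\mathcal R'_t=\mathcal D^{\mathcal Z}$. The identified set $\Theta_0(P)$ is the set of its values over $\mathbf Q_0(P)$.

An *effect restriction* is a set
$$\mathcal C=\{y\in[0,1]^{\mathcal D}:a_i'y\ge b_i\text{ for }i=1,\dots,I\}$$
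that meets $(0,1)^{\mathcal D}$, where the $a_i$ and $b_i$ are rational and the entries of each $a_i$ sum to zero. Equalities are allowed, as pairs of inequalities. The restriction is *pairwise* if it has a representation in which every inequality has the form $y_d-y_{d'}\le b$.

We call $P\in\mathbf P$ a *histogram* if the probabilities $P\{Z=z\}$ are rational and, for some integer $M$, each measure on the right of (1) has a Lebesgue density that is constant and rational on every interval $(i/M,(i+1)/M)$.

The *cells of order $L$* are the points $i/L$ and the open intervals between them. Let $\mathbf Q_L(P)$ consist of the $Q\in\mathbf Q$ that satisfy (1) for every such cell $A$. Let $\Theta_L(P)$ be the closure of the set of values of $\theta$ over $\mathbf Q_L(P)$. For a histogram, a finite rational linear program decides whether $\mathbf Q_L(P)$ is empty. For an ATE, two more give the endpoints of $\Theta_L(P)$. These correspond to the linear systems of Bai et al. for this partition.

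Confidence sets $C_n$, based on $n$ independent draws from $P$, are *uniformly valid* at level $1-\alpha$, with $\alpha\in(0,1)$, if
$$\liminf_{n\to\infty}\ \inf_{P\in\mathbf P}\ \inf_{\theta\in\Theta_0(P)}P^n\{\theta\in C_n\}\ge1-\alpha .$$
The *excess* of a set $C$ at $P$ is $e(C,P)=\sup_{\theta\in C}\operatorname{dist}(\theta,\Theta_0(P))$, with $e(\emptyset,P)=0$.

A sequence of rationals is *computable* if an algorithm lists it. A *computable rate* is a computable nonincreasing sequence of positive rationals tending to zero. A real number is *upper semicomputable* if it is the infimum of a computable sequence.

## 3 Examples

A pairwise restriction is closed under coordinatewise maxima. This gives a quick way to show that a restriction is not pairwise.

**Example 3.1** (*Monotone response and bounded effects*). Requiring $Y(d)\ge Y(d')$ along a partial order of treatments is pairwise. This covers the harmless-treatment and monotone-response examples of Bai et al. Bounds of the form $|Y(d)-Y(d')|\le b$ are also pairwise. With two treatments, every effect restriction is pairwise.

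**Example 3.2** (*Single peaks and Roy selection*). A response that first rises and then falls, with a peak that varies across individuals, is described by a finite union of pairwise restrictions. The selection rule $D(z)\in\arg\max_d\{Y(d)-b_{dz}\}$, with known rational costs $b_{dz}$, imposes pairwise inequalities that depend on $R_t$. Section 4 covers both.

**Example 3.3** (*Concave response*). For doses $0,\dots,J$ with $J\ge2$, concavity requires $2Y(d)\ge Y(d-1)+Y(d+1)$. The responses $y_d=1/J$ and $y_d=d/J$ are concave, but their maximum is not. So concavity is not pairwise, with or without monotonicity.

**Example 3.4** (*Random coefficients*). The model $Y(d)=\beta_0+\beta_1d$, with individual-specific coefficients, imposes the preceding inequalities as equalities. The same two responses show that it is not pairwise. Every ATE is a multiple of $E[\beta_1]$.

**Example 3.5** (*Complementarity*). In a $2\times2$ factorial design, complementarity requires $Y(1,1)-Y(0,1)\ge Y(1,0)-Y(0,0)$. The responses $y_{ij}=i$ and $y_{ij}=j$ satisfy this with equality, but their maximum violates it. So neither complementarity nor additivity is pairwise.

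## 4 Inference under Pairwise Restrictions

The results of this section allow arbitrary restrictions on selection.

**Assumption 4.1.** $\mathcal R$ is a finite union of sets $\mathcal C_h\times\{t_h\}$, where $t_h\in\mathcal D^{\mathcal Z}$ and $\mathcal C_h$ is cut out of $[0,1]^{\mathcal D}$ by finitely many inequalities $y_d-y_{d'}\le b$ with $b$ rational.

Our first result bounds the loss from discretization.

**Theorem 4.1.** *Suppose Assumption 4.1 holds and $P$ is a histogram. Let $L$ be a common denominator of the breakpoints of $P$ and the constants $b$. Then $P$ is consistent if and only if $\mathbf Q_L(P)\neq\emptyset$. Moreover, $\Theta_0(P)\subseteq\Theta_L(P)$ and $e(\Theta_L(P),P)\le2/L$.*

Inference does not require a partition. Define
$$\Delta(Q,P)=\max_{d,z}\ \sup_{A}\ \big|Q\{Y(d)\in A,D(z)=d\}-P\{Y\in A,D=d\mid Z=z\}\big|,$$
where $A$ ranges over intervals, including single points. Let $\hat P_n$ be the empirical distribution and $n_z$ the number of observations with $Z=z$. Set
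$$C_n^\star=\Big\{\theta(Q):Q\in\mathbf Q,\ Q\{R_t\in\mathcal R_t'\}>0,\ \Delta(Q,\hat P_n)\le\kappa_n\Big\},\qquad \kappa_n=\sqrt{\frac{2\log(2|\mathcal Z|/\alpha)}{\min_z n_z}},$$
with $C_n^\star=[-1,1]$ if some $n_z$ is zero.

**Theorem 4.2.** *(i) For every $n$, $P\in\mathbf P$ and $\theta\in\Theta_0(P)$, we have $P^n\{\theta\in C^\star_n\}\ge1-\alpha$.*

*(ii) Suppose Assumption 4.1 holds, $P$ is a consistent histogram, and $\inf_{Q\in\mathbf Q_0(P)}Q\{R_t\in\mathcal R_t'\}>0$. Then there is $K<\infty$ such that*
$$\operatorname{dist}(\theta(Q'),\Theta_0(P))\le K\,\Delta(Q',P)\tag{2}$$
*for every $Q'\in\mathbf Q$ at which $\theta$ is defined. Consequently $e(C_n^\star,P)=O_P(n^{-1/2})$.*

The condition on the stratum is automatic for an ATE. The theorem allows any number of binding restrictions and does not require a unique optimizer.

**Remark 4.1.** The set $C_n^\star$ does not use the breakpoints of $P$, and $Q'$ in (2) is arbitrary. Thus (2) is an error bound for an infinite-dimensional system. Its constant depends on $P$. We do not claim that the rate is uniform over histograms or that it holds at other distributions.

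## 5 Inference under All Other Restrictions

We now consider the remaining effect restrictions.

**Assumption 5.1.** $\mathcal R=\mathcal C\times\mathcal D^{\mathcal Z}$ for an effect restriction $\mathcal C$ that is not pairwise, and $|\mathcal Z|\ge|\mathcal D|+9$.

The model stays fixed throughout this section. Only the distribution of the data varies.

**Theorem 5.1.** *Suppose Assumption 5.1 holds. There are an ATE $\theta$ and a constant $\gamma_0>0$ with the following property. For every upper semicomputable $\xi\in[0,1]$, there are a histogram $P$ and rationals $\theta_*$ and $\gamma\ge\gamma_0$ such that*
$$\Theta_0(P)=[\theta_*,\ \theta_*+\gamma\xi].$$
*The triple $(P,\theta_*,\gamma)$ can be computed from any algorithm that lists rationals in $[0,1]$ with infimum $\xi$.*

In the construction, the value of one potential outcome reveals the subgroup to which an individual belongs. Each instrument value moves a chosen collection of subgroups into another treatment, and so reveals a sum of latent distributions. First moments force the restriction to bind. Second moments then force the potential outcomes in each subgroup onto line segments. The densities along those segments remain unknown, and the observed sums become linear equations among their rescaled copies.

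**Corollary 5.1.** *Suppose Assumption 5.1 holds, and take $\theta$ and $\gamma_0$ from Theorem 5.1. No algorithm does any of the following:*

*(i) approximate $\sup\Theta_0(P)$ with error less than $\gamma_0/2$ for all consistent histograms;*

*(ii) decide whether $\theta$ is point identified for all consistent histograms;*

*(iii) decide whether a histogram is consistent.*

The obstacle is also statistical. Part (ii) of the next theorem places no computational limit on the confidence set.

**Theorem 5.2.** *Suppose Assumption 5.1 holds, and take $\theta$ from Theorem 5.1. There is a consistent histogram $P$ such that the following hold for every computable rate $(\epsilon_n)$.*

*(i) Every computable sequence of rationals $U_L\ge\sup\Theta_0(P)$ satisfies $U_L>\sup\Theta_0(P)+\epsilon_L$ for all large $L$. In particular, $e(\Theta_L(P),P)>\epsilon_L$ for all large $L$.*

*(ii) All confidence sets that are uniformly valid at level $1-\alpha$ satisfy*
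$$\liminf_{n\to\infty}P^n\{e(C_n,P)>\epsilon_n\}\ge1-\alpha .$$

Together with Section 4, these results give the classification.

**Corollary 5.2.** *Let $\mathcal R=\mathcal C\times\mathcal D^{\mathcal Z}$ for an effect restriction $\mathcal C$, and let $|\mathcal Z|\ge|\mathcal D|+9$. The following are equivalent:*

*(a) $\mathcal C$ is pairwise;*

*(b) an algorithm decides whether a histogram is consistent;*

*(c) an algorithm computes the sharp bounds on every ATE, to any prescribed accuracy, at every consistent histogram;*

*(d) every ATE has uniformly valid confidence sets whose excess is $O_P(n^{-1/2})$ at every consistent histogram.*

**Remark 5.1.** The class of numbers in Theorem 5.1 cannot be enlarged. Because $\mathcal R$ is compact, any sequence $Q_L\in\mathbf Q_L(P)$ has a weakly convergent subsequence. Its limit satisfies (1), as one sees by integrating continuous functions. For an ATE and a consistent histogram, it follows that $\sup\Theta_0(P)=\inf_L\sup\Theta_L(P)$, which is upper semicomputable.

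**Remark 5.2.** The construction uses only one-sided noncompliance. Each instrument value offers at most one treatment, and individuals take either that treatment or a common default. Theorems 5.1 and 5.2 and Corollary 5.1 remain true if this pattern is imposed. Twelve instrument values suffice in Examples 3.3 and 3.4, for any number of doses, and thirteen suffice in Example 3.5.

**Remark 5.3.** The histograms we construct are special. They make the restriction bind, their supports have gaps, and treatments absent from the binding inequality are never taken. We do not claim that typical distributions are hard, or that our number of instrument values is minimal. Restrictions that depend on outcome levels, such as $Y(1)\le2Y(0)$, lie outside the classification.

## Appendix A. Proofs of Main Results

The symbol $K$ denotes a finite constant that may change between occurrences. We use three published results.

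- *Hoffman (1952).* For a fixed feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation.
- *Massart (1990).* The empirical distribution function of $n$ independent, identically distributed real variables satisfies $\Pr\{\sup|\hat F-F|>t\}\le2e^{-2nt^2}$.
- *Davis–Putnam–Robinson–Matiyasevich (see Matiyasevich, 1993).* From an algorithm that lists a set $E\subseteq\mathbb N^2$, one can compute an integer polynomial $F$ such that $(\nu_1,\nu_2)\in E$ if and only if $F(\nu_1,\dots,\nu_r)=0$ for some $\nu_3,\dots,\nu_r\in\mathbb N$. Here $0\in\mathbb N$.

### A.1 Proof of Theorem 4.1

Clearly $\mathbf Q_0(P)\subseteq\mathbf Q_L(P)$. Let $R$ have distribution $Q'\in\mathbf Q_L(P)$, and let $V$ be an independent uniform variable on $(0,1)$. Keep $R_t$, and replace each $Y(d)$ by
$$(1-V)\frac{\lfloor LY(d)\rfloor}{L}+V\frac{\lceil LY(d)\rceil}{L}.$$
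Since $Lb$ is an integer, rounding all coordinates down preserves $y_d-y_{d'}\le b$. So does rounding them all up. By convexity, the new response type lies in $\mathcal R$.

Each coordinate stays in its cell. If that cell is an interval, the new coordinate is uniform on it given $R$. Because $P$ is atomless and uniform within these intervals, the new distribution $Q$ satisfies (1). No outcome moves by more than $1/L$, so $|\theta(Q)-\theta(Q')|\le2/L$ whenever $\theta(Q')$ is defined. ∎

### A.2 Proof of Theorem 4.2

*Part (i).* Number the treatments by integers. Each event in the definition of $\Delta$ then says that $2D+Y$ lies in an interval. Condition on the instrument values and apply Massart's inequality for each $z$ with $t=\kappa_n/2$. With probability at least $1-\alpha$, every $Q\in\mathbf Q_0(P)$ satisfies $\Delta(Q,\hat P_n)\le\kappa_n$.

*Part (ii).* The same inequality shows that $\Delta(Q',P)=O_P(n^{-1/2})$ uniformly over the $Q'$ that define $C_n^\star$. It therefore suffices to prove (2). Put $\delta=\Delta(Q',P)$. If $\delta=0$, then $Q'\in\mathbf Q_0(P)$. Since $|\theta|\le1$, we may assume that $\delta$ is positive and smaller than any fixed constant.

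*Step 1: Classes.* Let $M$ be a common denominator as in Theorem 4.1. Assign each response type to the first piece $\mathcal C_h\times\{t_h\}$ containing it. A *class* $\tau$ consists of a piece $h$ and a product of cells of order $M$, one for each treatment, that meets $\mathcal C_h$.

Call $d$ *free* in $\tau$ if its cell is an interval $(i/M,(i+1)/M)$, and then write $u_d=My_d-i$. Keep only the classes in which every treatment in the range of $t_h$ is free. Because $P$ is atomless, the discarded classes have $Q'$-probability at most $K\delta$.

On the product of cells, each inequality defining $\mathcal C_h$ either holds identically or reads $u_d\le u_{d'}$ for two free treatments. Let $E_\tau$ be the set of these pairs $(d,d')$. Any values $u_d\in[0,1]$ that obey these order relations define a point of $\mathcal C_h$.

*Step 2: Two cones.* Consider vectors $x$ with a coordinate $x_{\tau,d}$ for each class and free treatment, and one further coordinate $x_\circ$. Let $\mathcal K$ be the cone of $x\ge0$ such that $x_{\tau,d}\ge x_{\tau,d'}$ for $(d,d')\in E_\tau$ and
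$$\sum_{\tau}x_{\tau,d}=P\{Y\in A,D=d\mid Z=z\}\,x_\circ\tag{3}$$
for every $d$, $z$ and interval cell $A$. The sum runs over the classes with $t_h(z)=d$ whose cell for $d$ is $A$. Let $\mathcal K_1\subseteq\mathcal K$ be the subcone on which, for each $\tau$, $x_{\tau,d}$ does not depend on $d$.

For $u\in[0,1]$, set $x_\circ(u)=u$ and $x_{\tau,d}(u)=Q'\{\tau,\ u_d\le u\}$. This path is nondecreasing, obeys the order inequalities, and violates (3) by at most $K\delta$. Also $x_{\tau,d}(1)=Q'\{\tau\}$. By Hoffman's bound, every $x(u)$ is within $K\delta$ of $\mathcal K$, and $x(1)$ is within $K\delta$ of $\mathcal K_1$.

*Step 3: An exact path.* Take $N\ge1/\delta$ and apply Lemma B.1 to $x(1/N),\dots,x(1)$. The last vector obtained has $\circ$-coordinate within $K\delta$ of one. Divide all the vectors by that coordinate, add the origin at the start, and interpolate linearly. This gives a continuous nondecreasing path $\tilde x:[0,1]\to\mathcal K$ with
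$$\tilde x(0)=0,\qquad \tilde x(1)\in\mathcal K_1,\qquad \tilde x_\circ(1)=1,\qquad \max_k\|\tilde x(k/N)-x(k/N)\|_\infty\le K\delta.\tag{4}$$

*Step 4: An exact latent distribution.* Let $q_\tau$ be the common value of the $\tilde x_{\tau,d}(1)$. Summing (3) over $d$ and $A$ for one $z$ gives $\sum_\tau q_\tau=1$. Draw $\tau$ with probability $q_\tau$, and then draw $V$ uniformly on $(0,q_\tau)$. Set $R_t=t_h$ and, for each free $d$,
$$s_d=\inf\{s:\tilde x_{\tau,d}(s)\ge V\},\qquad u_d=\tilde x_\circ(s_d).$$
The other outcomes are the grid points specified by $\tau$. Call the resulting distribution $Q$.

For $(d,d')\in E_\tau$ we have $s_d\le s_{d'}$ and hence $u_d\le u_{d'}$. Thus $Q\in\mathbf Q$. The probability of drawing $\tau$ and $s_d\le s$ is $\tilde x_{\tau,d}(s)$. The map $\tilde x_\circ$ sends the measure $d\tilde x_\circ$ to Lebesgue measure on $[0,1]$. So (3) implies (1), and $Q\in\mathbf Q_0(P)$.

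By (4) and monotonicity,
$$|q_\tau-Q'\{\tau\}|\le K\delta,\qquad \int_0^1|\tilde x_{\tau,d}-x_{\tau,d}|\le K\delta+\frac1N,\qquad |u_d-s_d|\le K\delta .$$
Hence the contribution of each class to the mean of each $Y(d)$ changes by at most $K\delta$. The numerator and denominator of $\theta$ therefore change by at most $K\delta$. The denominator under $Q$ is bounded away from zero and $|\theta(Q')|\le1$, which gives (2). ∎

### A.3 Proof of Theorem 5.1

Take $S$, $c$, $y^*$ and $\eta$ from Lemma B.2. Relabel the treatments so that $S=\{0,1,\dots,m+2\}$ with $m\ge0$, and let $\theta=E[Y(1)-Y(0)]$. We work in the coordinates $x_d=c_d(y_d-y_d^*)/\eta$ for $d\in S$. Every point of $\mathcal C$ has $\sum_dx_d\ge0$. Every $x\in[-1,1]^S$ with $\sum_dx_d=0$ comes from a point of $\mathcal C$, which we may choose measurably as the lexicographically smallest one.

*Step 1: Junctions and colors.* Take the scheme that Lemma B.3 associates with $\xi$, and delete any unknown that appears in no equation. Replace each entry of each equation by a fresh copy with the same cap, and add an equation setting that copy equal to the original. Give the originals color $0$. Give each copy color $1$, $2$ or $3$, according to its position in its equation.

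Call each equation a *junction*. Concatenation equations have *kind* 2, and all others have kind 1. Let $\psi_v(u)=u/2$ and $\psi_v(u)=(1+u)/2$ for the second and third entries of a concatenation, respectively. Let $\psi_v(u)=u$ for every other unknown. With signs $\sigma_{kv}=\pm1$, junction $k$ says that $\rho_k=0$, where
$$\rho_k=\sum_{v\in k}\sigma_{kv}\,f_v\,du\quad\text{(kind 1)},\qquad \rho_k=\sum_{v\in k}\sigma_{kv}\,(\psi_v)_\#(f_v\,du)\quad\text{(kind 2)}.$$
Here $\#$ denotes the image of a measure.

Add one more junction $*$ of kind 1. It contains only the output $f_o$, with sign $+1$, and imposes no equation. The unknowns in any one junction have distinct colors. By Lemma B.3(iii),
$$\sum_k\sum_{v\in k}w_v\le3\cdot5w_o+w_o=16w_o.\tag{5}$$

*Step 2: Cycles and positions.* For each unknown $v$, form a directed cycle $\Gamma_v$ of the same color. It has three consecutive vertices for each junction $k$ containing $v$. They are $(v,k,+),(v,k,-),(v,k,0)$ if $\sigma_{kv}=1$, and $(v,k,-),(v,k,+),(v,k,0)$ otherwise. The edge between $(v,k,+)$ and $(v,k,-)$ is a *junction edge* of the same kind as $k$.

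Introduce indeterminates $\zeta_{k+}$, $\zeta_{k-}$, $\zeta_{vk}$ and $\zeta_v$. For a vertex $i$ of $\Gamma_v$, define the linear forms
$$p_i=\begin{cases}\zeta_{k\pm}&\text{if }i=(v,k,\pm)\text{ and }k\text{ has kind 1},\\ \zeta_{k\pm}-\zeta_v&\text{if }i=(v,k,\pm)\text{ and }k\text{ has kind 2},\\ \zeta_{vk}&\text{if }i=(v,k,0),\end{cases}\qquad q_i=p_i+\zeta_v .$$
For an edge $e=\{i,j\}$, put $\ell_e=p_i+q_j=p_j+q_i$. These forms have two properties.

First, the $\ell_e$ are distinct. A junction edge has $\ell_e=\zeta_{k+}+\zeta_{k-}\pm\zeta_v$, which determines $k$ and $v$. Any other edge contains exactly one $\zeta_{vk}$, and the two neighbors of $(v,k,0)$ have different forms $p_i$.

Second, within one color the forms $p_i$ and $\zeta_v$ are linearly independent. This holds because no junction has two unknowns of that color, so each $p_i$ contains an indeterminate of its own. Hence, if $i$, $j$ and $e$ have the same color,
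$$p_i+q_j=\ell_e\quad\text{only if}\quad e=\{i,j\}.\tag{6}$$

Assign the indeterminates rational values in $[0,1/50]$ so that different forms among the $p_i$, $q_j$ and $p_i+q_j$ take different values, and so that
$$\frac{\zeta_{*-}-\zeta_{*+}}{c_1}\ge\frac1{100|c_1|}.$$
Only finitely many hyperplanes must be avoided, so a search finds such values. Then choose a rational $\varepsilon>0$ such that $(m+2)\varepsilon$ is smaller than $1/50$ and smaller than every gap between these different values.

*Step 3: The latent measures.* Let $f=(f_v)$ be any measurable functions with $0\le f_v\le w_v$. They need not solve the scheme. For each ordered pair $(i,j)$ of adjacent vertices of $\Gamma_v$, consider the segment parametrized by $u\in[0,1]$ as
$$x_1=p_i+\varepsilon u,\qquad x_2=q_j+\varepsilon\psi_v(u),\qquad x_d=\varepsilon u\ \ (d\ge3),\qquad x_0=-\sum_{d\ge1}x_d.\tag{7}$$
Put the measure $f_v\,du$ on this segment if $j$ follows $i$ in $\Gamma_v$, and $(w_v-f_v)\,du$ otherwise. For both orientations of $e=\{i,j\}$,
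$$x_0=-\ell_e-\varepsilon\{(m+1)u+\psi_v(u)\}.\tag{8}$$
Let $I_e$ be the range of (8). These intervals are disjoint and lie in $[-4/50,4/50]$.

Add two *extra segments*, on which $x_0=\tfrac12+\varepsilon u$, $x_2=-x_0-x_1$ and $x_d=0$ for $d\ge3$. The first has $x_1=\zeta_{*+}+\varepsilon u$ and carries $(w_o-f_o)\,du$. The second has $x_1=\zeta_{*-}+\varepsilon u$ and carries $f_o\,du$. Write $I_*=[\tfrac12,\tfrac12+\varepsilon]$.

Let $\pi_f$ be the sum of all these measures. It is supported on $\{x\in[-1,1]^S:\sum_dx_d=0\}$. The contribution of a cycle to each one-dimensional marginal does not depend on $f$, since at every vertex and every edge one term $f_v$ meets one term $w_v-f_v$. The full $x_0$-marginal and the total mass $W$ do not depend on $f$ either. By (5), $W\le3\cdot16w_o+w_o=49w_o$.

*Step 4: The observed distribution.* Let $Z$ be uniform. Associate with each instrument value a pair $(d,A)$, and set $D(z)=d$ if $x_0\in A$ and $D(z)=0$ otherwise. Use the following pairs:

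- (a) $A=\emptyset$;
- (b) for each color and each $d\in\{1,2\}$, the union of the $I_e$ over edges of that color;
- (c) for each $d\ge3$ in $S$, the union of all the $I_e$;
- (d) for $d=1$, the union of $I_*$ and the $I_e$ over junction edges of kind 1;
- (e) for $d=2$, the union of the $I_e$ over junction edges of kind 2.

These use $m+11=|S|+8$ instrument values. At least one value remains, and all remaining values repeat (a). With these potential treatments, $\pi_f/W$ defines a distribution $Q_f\in\mathbf Q$ and an observed distribution $P_f$. Let $P=P_0$ correspond to $f=0$. It is a histogram.

Only (d) and (e) depend on $f$. Write $\rho_k^\pm$ for the image of $\rho_k$ under $u\mapsto\zeta_{k\pm}+\varepsilon u$. Relative to $f=0$, the junction edges change the unnormalized treated measures by
$$\sum_{k\text{ of kind 1}}(\rho_k^+-\rho_k^-)\ \text{ in (d)},\qquad \sum_{k\text{ of kind 2}}(\rho_k^--\rho_k^+)\ \text{ in (e)}.\tag{9}$$
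The terms have disjoint supports. The extra segments exactly cancel the terms with $k=*$. Thus $P_f=P$ whenever $f$ solves the scheme.

Only the extra segments affect the mean of $x_1$. So for every $f$,
$$\theta(Q_f)=\theta_*+\gamma\,\frac{1}{w_o}\int_0^1f_o,\qquad \gamma=\frac{\eta\,(\zeta_{*-}-\zeta_{*+})\,w_o}{c_1W}\ \ge\ \gamma_0:=\frac{\eta}{4900|c_1|},\tag{10}$$
where $\theta_*$ is the value at $f=0$. By Lemma B.3(i), $\Theta_0(P)\supseteq[\theta_*,\theta_*+\gamma\xi]$.

*Step 5: Every rationalization lies on the segments.* Let $Q\in\mathbf Q_0(P)$, and let $\pi$ be $W$ times the law of $x$ under $Q$. By (a), $\pi$ and $\pi_0$ have the same $x_0$-marginal. For any other pair $(d,A)$, the data imply that $D(z)\in\{0,d\}$ almost surely and that
$$Q\{x_0\in A,\ D(z)=0\}=0,\qquad Q\{x_0\notin A,\ D(z)=0\}=Q\{x_0\notin A\}.$$
So $D(z)=d$ exactly when $x_0\in A$, almost surely. It follows that $\pi$ and $\pi_0$, restricted to $\{x_0\in A\}$, have the same $x_d$-marginal.

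Let $G=\{x_0\in\bigcup_eI_e\}$. By (a)–(c), the integral of $\sum_dx_d$ over $G$ is the same under $\pi$ as under $\pi_0$, where it is zero. The integrand is nonnegative on $\mathcal C$, so it vanishes $\pi$-almost everywhere on $G$.

Consider almost any point with $x_0\in I_e$, where $e$ is an edge of $\Gamma_v$. By (b), there are vertices $i$ and $j$ of the same color as $e$ with $x_1\in p_i+[0,\varepsilon]$ and $x_2\in q_j+[0,\varepsilon]$. By (c), $x_d\in[0,\varepsilon]$ for $d\ge3$. Since the coordinates sum to zero, $|p_i+q_j-\ell_e|\le(m+2)\varepsilon$. The choice of $\varepsilon$ and (6) give $e=\{i,j\}$.

We can therefore define $u_d\in[0,1]$ by solving the equation for $x_d$ in (7) when $d\ge1$, and by solving (8) when $d=0$. Let $\lambda_v\in\{1,\frac12\}$ be the slope of $\psi_v$. The zero sum becomes
$$u_1+\lambda_vu_2+\sum_{d\ge3}u_d=(m+1+\lambda_v)u_0 .$$
By strict convexity,
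$$\Psi=u_1^2+\lambda_vu_2^2+\sum_{d\ge3}u_d^2-(m+1+\lambda_v)u_0^2\ \ge\ 0,$$
with equality only if all the $u_d$ agree.

Given the color, the first term of $\Psi$ is a function of $x_1$ alone and the second is a function of $x_2$ alone. Each remaining term is a function of one coordinate. Hence (a)–(c) give $\int_G\Psi\,d\pi=\int_G\Psi\,d\pi_0=0$. On $G$, the measure $\pi$ is therefore concentrated on the segments (7).

*Step 6: Every rationalization solves the scheme.* Let $h_{ij}$ be the measure that $\pi$ puts on the segment for $(i,j)$, in the parameter $u$. Let $i^+$ and $i^-$ be the successor and predecessor of $i$ in $\Gamma_v$. By (a) and (b), respectively,
$$h_{i^-i}+h_{ii^-}=w_v\,du,\qquad h_{ii^+}+h_{ii^-}=w_v\,du .$$
So $h_{ii^+}=h_{i^-i}$. All forward segments of $\Gamma_v$ thus share one density $f_v$ with values in $[0,w_v]$, and $\pi=\pi_f$ on $G$.

By (e) and (9), $\rho_k=0$ for every junction of kind 2. Let $\chi$ and $\chi_0$ be the $x_1$-marginals of $\pi$ and $\pi_0$ on $\{x_0\in I_*\}$. By (d) and (9),
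$$\chi=\chi_0-\sum_{k\text{ of kind 1}}(\rho_k^+-\rho_k^-).$$
The measure $\chi_0$ is supported on $\zeta_{*+}+[0,\varepsilon]$. For $k\ne*$, nonnegativity of $\chi$ therefore requires both $\rho_k\le0$ and $\rho_k\ge0$. So $f$ solves the scheme, and $\chi$ equals the corresponding marginal of $\pi_f$.

It follows that $\theta(Q)=\theta(Q_f)$. By (10) and Lemma B.3(i), $\theta(Q)\in[\theta_*,\theta_*+\gamma\xi]$. Every step in the construction of $(P,\theta_*,\gamma)$ is effective. ∎

### A.4 Proof of Corollary 5.1

Given a Turing machine, let $r_j=0$ if it halts within $j$ steps and $r_j=1$ otherwise. Apply Theorem 5.1 to this sequence. The identified set is $\{\theta_*\}$ if the machine halts and $[\theta_*,\theta_*+\gamma]$ if it does not. An algorithm for (i) or (ii) would thus solve the halting problem.

For (iii), change one spare instrument value in Step 4 to the pair $(1,I_*)$. At that value, use the observed distribution generated by $f_o\equiv w_o$. Leave the rest of $P$ unchanged. By Steps 4–6, the new histogram is consistent exactly when the scheme has a solution with $f_o=w_o$ almost everywhere. This holds exactly when $\xi=1$, that is, when the machine does not halt. ∎

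### A.5 Proof of Theorem 5.2

Apply Theorem 5.1 to the number $\xi$ of Lemma B.4. Part (i) follows from that lemma, with $r_L=(U_L-\theta_*)/\gamma$ and the rate $\epsilon_L/\gamma$.

For part (ii), take the functions in Lemma B.3(ii) with $T=n$, and set all copies equal to their originals. Let $Q_n\in\mathbf Q$ and $P_n$ be the resulting latent and observed distributions. By (10),
$$U_n:=\theta_*+\gamma\xi_n=\theta(Q_n)\in\Theta_0(P_n).$$
At most one equation fails. Its residual is bounded and is supported on a set of measure at most $(1-1/B)^n$. By (9), the total variation distance between $P_n$ and $P$ is at most $K(1-1/B)^n$. The distance between their $n$-fold products therefore tends to zero.

Uniform validity at $P_n$ now gives $\liminf_nP^n\{U_n\in C_n\}\ge1-\alpha$. The $U_n$ form a computable sequence of upper bounds on $\Theta_0(P)$. By part (i), $U_n>\sup\Theta_0(P)+\epsilon_n$ for all large $n$. ∎

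### A.6 Proof of Corollary 5.2

If (a) holds, Theorem 4.1 gives (b) and (c), and Theorem 4.2 gives (d). If (a) fails, Corollary 5.1 rules out (b) and (c). Theorem 5.2(ii) with $\epsilon_n=1/\lfloor n^{1/4}\rfloor$ rules out (d). ∎

## Appendix B. Auxiliary Lemmas

Distances below use the maximum norm, and inequalities between vectors are coordinatewise.

**Lemma B.1.** *Let $\mathcal K_1\subseteq\mathcal K\subseteq\mathbb R_+^p$ be polyhedral cones. There is a constant $K$, depending only on these cones, with the following property. Suppose $0\le x^1\le\dots\le x^N$, each $x^k$ is within $\delta$ of $\mathcal K$, and $x^N$ is within $\delta$ of $\mathcal K_1$. Then there are $\tilde x^1\le\dots\le\tilde x^N$ in $\mathcal K$ with $\tilde x^N\in\mathcal K_1$ and $\max_k\|\tilde x^k-x^k\|\le K\delta$.*

*Proof.* Choose $v^*\in\mathcal K_1$ whose support $J$ contains the support of every element of $\mathcal K_1$. Let $\mathcal F$ consist of the elements of $\mathcal K$ supported in $J$, and let $H$ be its linear span. Outside $J$, the coordinates of $x^k\le x^N$ are at most $\delta$. By Hoffman's bound, each $x^k$ is within $K\delta$ of $\mathcal F$.

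We first move the sequence into $H$. Put $y^0=0$ and $y^k=y^{k-1}+a^k$, where $a^k$ maximizes the sum of coordinates over
$$\{a\in H:0\le a\le x^k-y^{k-1}\}.$$
Then $y^k\in H$, the sequence $(y^k)$ is nondecreasing, and $r^k=x^k-y^k\ge0$. Let $A$ be the support of $r^k$. No nonzero nonnegative element of $H$ is supported in $A$, since a small multiple of it could be added to $a^k$.

By compactness, there is then a constant $K_A$ such that $\|r\|\le K_A\operatorname{dist}(r,H)$ for all $r\ge0$ supported in $A$. There are finitely many possible supports, so
$$\|x^k-y^k\|\le K\operatorname{dist}(r^k,H)=K\operatorname{dist}(x^k,H)\le K\delta .$$

Thus $y^k$ is an element of $\mathcal F$ plus an element of $H$ of norm at most $K\delta$. Fix $v^\circ$ in the relative interior of $\mathcal F$. For a large enough constant $K'$, the vectors $\tilde x^k=y^k+K'\delta v^\circ$, $k<N$, lie in $\mathcal F$. They are nondecreasing.

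Finally, choose $y\in\mathcal K_1$ within $\delta$ of $x^N$. If $N=1$, take $\tilde x^1=y$. Otherwise $\tilde x^{N-1}$ vanishes outside $J$ and exceeds $y$ by at most $K\delta$ in each coordinate. So $\tilde x^N=y+K''\delta v^*$ dominates it for a large enough constant $K''$. ∎

**Lemma B.2.** *Let $\mathcal C$ be an effect restriction that is not pairwise. There are a set $S\subseteq\mathcal D$ with $|S|\ge3$, nonzero rationals $c_d$, rationals $y_d^*$ and a rational $\eta>0$ with the following property. In the coordinates $x_d=c_d(y_d-y^*_d)/\eta$, $d\in S$, the projection of $\mathcal C$ lies in $\{\sum_dx_d\ge0\}$ and contains $\{x\in[-1,1]^S:\sum_dx_d=0\}$.*

*Proof.* It suffices to find a rational inequality $\sum_{d\in S}c_dy_d\ge b$, valid on $\mathcal C$, with $|S|\ge3$ and all $c_d\ne0$, whose hyperplane meets the projection of $\mathcal C$ in dimension $|S|-1$. We can then take a rational $y^*$ in the relative interior of that intersection and a small $\eta$.

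Call a set of treatments *dependent* if their outcomes satisfy a nontrivial affine equation on $\mathcal C$. Since $\mathcal C$ meets the open cube, it contains a segment parallel to $(1,\dots,1)$. So the coefficients of every such equation sum to zero. On a minimal dependent set, the equation is unique up to scale, can be taken rational, and has no zero coefficient. The projection of $\mathcal C$ then spans its hyperplane. If such a set has at least three elements, we are done.

Otherwise every minimal dependent set is a pair on which $y_d-y_{d'}$ is constant. Keep one representative from each group of treatments linked in this way, and eliminate the others by substitution. The resulting polytope has full dimension. Each of its facets either comes from the cube or has coefficients summing to zero. If none had three or more nonzero coefficients, $\mathcal C$ would be pairwise. So some facet does. Let $S$ be the support of its normal. The projection of that facet on $\mathbb R^S$ has dimension $|S|-1$. ∎

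For functions on $(0,1)$, let $[g_0,\dots,g_{B-1}]$ be the function whose value at $(i+u)/B$ is $g_i(u)$. A *scheme* has finitely many unknown measurable functions $f_v:(0,1)\to[0,w_v]$, with positive integer *caps* $w_v$. One of them is the *output* $f_o$. The scheme has finitely many equations, required to hold almost everywhere. Each is either a sum $f_{v_1}=f_{v_2}+f_{v_3}$ or a *concatenation* $f_{v_1}=2[f_{v_2},f_{v_3}]$. Entries may repeat. The *weight* of a scheme is the sum of the caps over all entries of all equations.

**Lemma B.3.** *From an algorithm listing rationals in $[0,1]$ with infimum $\xi$, one can compute a scheme, an integer $B\ge2$ and an algorithm listing rationals $\xi_T\in[\xi,1]$ such that:*

*(i) the values of $w_o^{-1}\int f_o$ over all solutions form the interval $[0,\xi]$;*

*(ii) for every $T$, there are functions within their caps, with $f_o\equiv w_o\xi_T$, that satisfy all equations but one, and satisfy that one outside a set of measure at most $(1-1/B)^T$;*

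*(iii) the weight is at most $5w_o$.*

*Proof.* Apply the Davis–Putnam–Robinson–Matiyasevich theorem to the pairs of numerators and denominators of the listed rationals. After adding dummy variables, we may suppose that the polynomial $F$ has $B-1$ variables, with $B$ a power of two. Write $|\nu|=\sum_i\nu_i$ and
$$\xi_T=\min\big(\{1\}\cup\{\nu_1/\nu_2:F(\nu)=0,\ \nu_2\ge1,\ |\nu|\le T\}\big).$$
This computable sequence decreases to $\xi$.

The equation $f=f+f$ defines the zero function. With auxiliary unknowns, a scheme can therefore express any equation between nonnegative integer combinations of unknowns. By iterating concatenation, it can also express $f=B[g_0,\dots,g_{B-1}]$.

Almost every $u$ has a zero among its digits in base $B$. Let $\nu_i(u)$ count the digits equal to $i$ before the first zero. Let $u^*\in(0,1)$ be the number formed by the digits after that zero. For a polynomial $G$ and a function $s$, define
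$$G\langle s\rangle(u)=2^{-|\nu(u)|}\,G(\nu(u))\,s(u^*).$$

Introduce unknowns $s_1$ and $s_2$ with cap one. For $j\in\{1,2\}$ and each monomial $\mu$ of degree at most $2\deg F+1$, introduce an unknown $f_{\mu,j}$. Let $\mathbf e_i$ be the $i$th unit vector, and expand $\mu(\nu+\mathbf e_i)=\sum_{\mu'}a^i_{\mu\mu'}\mu'(\nu)$. The coefficients are nonnegative integers. With fresh unknowns $g_i$ for each $(\mu,j)$, impose
$$f_{\mu,j}=B[g_0,\dots,g_{B-1}],\qquad Bg_0=\mu(0)s_j,\qquad 2Bg_i=\sum_{\mu'}a^i_{\mu\mu'}f_{\mu',j}\quad(i\ge1).$$
The functions $f_{\mu,j}=\mu\langle s_j\rangle$ satisfy these recursions. Induction on the position of the first zero shows that they are the only solution.

Write $\nu_1+\nu_2F^2=G^+-G^-$, where $G^\pm$ have nonnegative integer coefficients. Introduce unknowns $f_+$, $f_-$ and $h$, and impose
$$f_+=G^+\langle s_2\rangle,\qquad f_-=G^-\langle s_2\rangle+\nu_2\langle s_1\rangle,\qquad f_+=f_-+h.\tag{11}$$
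All unknowns other than $s_1$, $s_2$ and $h$ are determined by $s_1$ and $s_2$. They are nonnegative. They are also bounded by a computable integer, because $2^{-|\nu|}\mu(\nu)$ is. Use that integer as their cap and as the cap of $h$.

The last equation in (11) can then be solved exactly when $f_+\ge f_-$ almost everywhere. Every $\nu$ occurs with positive probability under Lebesgue measure, and $u^*$ is uniform given $\nu(u)$. So the condition is
$$\nu_2\,s_1\le\big(\nu_1+\nu_2F(\nu)^2\big)\,s_2\quad\text{almost everywhere, for every }\nu\in\mathbb N^{B-1}.\tag{12}$$
Taking $\nu$ among the zeros of $F$ shows that (12) implies $s_1\le\xi$ almost everywhere. Conversely, (12) holds for $s_2\equiv1$ and any constant $s_1\in[0,\xi]$, because $F(\nu)^2\ge1$ whenever $F(\nu)\ne0$.

If instead $s_2\equiv1$ and $s_1\equiv\xi_T$, then (12) holds for $|\nu|\le T$. With $h=\max\{f_+-f_-,0\}$, only the last equation in (11) can fail, and only where $|\nu(u)|>T$. That set has measure $(1-1/B)^{T+1}$.

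Finally, choose $J\ge1$ with $2^J$ at least the weight so far. Put $t_0=s_1$, and add the equations $t_i=t_{i-1}+t_{i-1}$ for $1\le i\le J$, where $t_i$ has cap $2^i$. These add at most $4\cdot2^J$ to the weight. Taking $f_o=t_J=2^Js_1$ gives all three claims. ∎

The last lemma adapts a standard construction of a Martin-Löf random real; see Downey and Hirschfeldt (2010).

**Lemma B.4.** *There is an upper semicomputable $\xi\in[0,1]$ with the following property. For every computable rate $(\epsilon_n)$ and every computable sequence of rationals $r_n\ge\xi$, we have $r_n-\xi>\epsilon_n$ for all large $n$.*

*Proof.* Let $\varphi_0,\varphi_1,\dots$ be an effective enumeration of the partial computable functions from $\mathbb N$ to $\mathbb Q$. Let $O$ be the union of the open intervals with center $\varphi_i(j)$ and radius $2^{1-j}$, over all $i$ and all $j\ge i+5$ for which $\varphi_i(j)$ is defined. Their total length is at most $1/2$.

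Set $\xi=\max([0,1]\setminus O)$. Removing only the intervals found within a given number of computation steps leaves a compact set with a computable rational maximum. These maxima decrease to $\xi$, so $\xi$ is upper semicomputable.

Let $N_j$ be the first $n$ with $\epsilon_n\le2^{-j}$. Then $N_j\to\infty$, and the function $j\mapsto\min_{n\le N_{j+1}}r_n$ equals $\varphi_i$ for some $i$. Suppose $j\ge i+5$ and $N_j\le n<N_{j+1}$. Since $\xi\notin O$ and $\varphi_i(j)\ge\xi$,
$$r_n-\xi\ \ge\ \varphi_i(j)-\xi\ \ge\ 2^{1-j}\ >\ \epsilon_n .$$
This covers all large $n$. ∎
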